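\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K}
\newcommand{\hE}{\widehat E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\uc}{\rightrightarrows}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Sequences of neural networks in weak topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The universal approximation theorem for quasi-Polish spaces produces one neural network for each compact set of inputs. We ask whether a single sequence of networks can serve all compact sets in the basic non-metrizable example, a separable Banach space $E$ with its weak topology. The answer involves a larger space, the weak sequential completion $\hE$. The linear sensors feeding the networks must norm $E$ and separate the points of $\hE$. These two conditions are sufficient if $E$ does not contain $\ell^1$, if $E$ embeds into an $L$-embedded space, or if the quotient of $E'$ by the closed span of the sensors is reflexive, but not in general. Non-linearity turns out to help even for linear targets: for suitable sensors on $C[0,1]$, a point evaluation is such a limit of networks, although no iteration of such limits of linear methods reaches it. Finally, we prove an obstruction result for all stable architectures with finitely many parameters: their iterated limits can exhaust the continuous functions only if $\hE$ is quasi-Polish. This condition is exact for Banach lattices and for spaces without $\ell^1$. On $C[0,1]$, a stable architecture reaches at most countably many point evaluations.
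\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

By the theorems of Cybenko \cite{Cy} and Hornik \cite{Ho}, a continuous function on $\R^d$ can be approximated on any compact set by a network with one hidden layer. Since every compact set lies in one of countably many balls, these theorems also give a single sequence of networks that converges uniformly on all compact sets. The user therefore does not have to know in advance where the inputs will lie.

The first of these two statements has been carried very far. Building on the networks of Benth, Detering and Galimberti \cite{BDG}, Galimberti \cite{Ga} proved it on every \emph{quasi-Polish} space, that is, on every space whose points are separated by a sequence of continuous functions. The separating sequence is fixed beforehand, any choice will do, and each network reads finitely many of its terms. He also proved a converse: a Tychonoff space carrying a universal architecture that depends continuously on finitely many parameters is quasi-Polish.

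In the present paper we ask what becomes of the second statement on the non-metric spaces for which that theory was designed. For the weak-star topology of the dual of a separable Banach space there is no difficulty, because the balls are compact. The real test is a separable Banach space $E$ with its weak topology, observed through linear functionals \cite[Example 2.5]{Ga}, which we call \emph{sensors}.
\begin{quote}
Can one sequence of networks approximate a weakly continuous function on all weakly compact sets? If the target is linear, can networks do more than linear combinations of the sensors?
\end{quote}

Both answers depend on points that are never presented as inputs. Let $\hE\subset E''$ consist of the limits of weakly Cauchy sequences in $E$. If every weakly continuous function is to be the limit of a sequence of networks, the sensors must norm $E$ and separate the points of $\hE$ (Theorem \ref{thm:nec}). We prove the converse in three situations (Theorem \ref{thm:suff}). Two of them allow arbitrary sensors, and cover for instance $c_0$, the reflexive spaces, and all separable subspaces of preduals of von Neumann algebras. The third allows an arbitrary separable $E$.

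One expects a negative answer to the second question. On a fixed convex balanced set, linear methods recover linear functionals optimally, by Smolyak's lemma \cite{Ba}. For sequences in the norm topology they are again as good as any others (Lemma \ref{lem:norming}). In the weak topology the answer is positive (Theorem \ref{thm:nonlinear}). Suppose that $x\in C[0,1]$ is sampled on two disjoint countable dense sets, and that on the second set only differences of values are recorded. One sequence of networks recovers the missing offset on all weakly compact sets, while linear methods cannot, however many limits are iterated.

Finally, we show that some spaces admit no good architecture at all. If the iterated sequential limits of a stable architecture contain $E'$, then $\hE$ has to be quasi-Polish (Theorem \ref{thm:obstruction}). This excludes $C[0,1]$. For Banach lattices, and for spaces without $\ell^1$, the condition is also sufficient (Theorem \ref{thm:classes}). Neither of our converses extends to all separable spaces, as two counterexamples show. In full generality, the only characterization we offer is the more abstract Proposition \ref{prop:criterion}.

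\subsection{Related literature and comparison with other results}

Approximating sequences independent of the compact set were obtained on Hilbert spaces by Schwab, Stein and Zech \cite[Theorem 3.1]{SSZ}. The closest work to ours is that of G\"odeke and Fernsel \cite{GF}. They isolate this property, show that it is stronger than density, and prove it for metric spaces whose identity is suitably approximated by encoder--decoder pairs; see also \cite{LS}. These are sufficient conditions on metric spaces. We treat non-metrizable spaces, obtain necessary and sufficient conditions on prescribed sensors, and exclude all stable architectures at once. Sequential density in compact-open topologies has also been studied through covering properties, see \cite{Os}.

The norming condition is classical. It goes back to Banach's weak-star sequential closures, and it appears in the work of Vinokurov, Petunin and Plichko on the regularization of inverse problems; see the survey \cite{Ost}. Lemma \ref{lem:norming} belongs to that circle of ideas. Linear approximation on weakly compact sets is related to Kwapie\'n's property (K) \cite{KP,AR}. For spaces with that property, such as $L^1[0,1]$, the case of linear targets in Theorem \ref{thm:suff} follows by taking convex combinations. By Theorem \ref{thm:nonlinear}, no linear argument can give the whole theorem. We use instead the category argument behind joint continuity theorems such as Namioka's \cite{Na}.

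For pointwise convergence, Frol\'ik \cite{Fr} showed that on an analytic space the iterated sequential limits of any point-separating algebra contain all continuous functions. Our spaces are analytic, so Theorem \ref{thm:obstruction} shows that this fails for compact convergence.

\subsection{Outline}

Section \ref{sec:prelim} collects notation and the results we quote. Section \ref{sec:arch} describes the limits of sequences of networks. Section \ref{sec:main} contains the approximation theorems, and Section \ref{sec:obstruction} the obstruction theorem. The two counterexamples are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

\begin{itemize}
\item $E$ is a separable real Banach space with closed unit ball $B_E$, dual $E'$ and bidual $E''\supset E$. We write $E_w$ for $E$ with its weak topology. Compact subsets of $E_w$ are bounded and metrizable.
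\item For functions in $C(E_w)$, $g_n\uc g$ means uniform convergence on every weakly compact set. The \emph{sequential closure} $[\Phi]$ of $\Phi\subset C(E_w)$ is the smallest subset of $C(E_w)$ that contains $\Phi$ and is closed under such limits.
\item A \emph{space of sensors} is a linear subspace $M\subset E'$ separating the points of $E$. Its norm closure is $\overline M$, and its annihilator is $M^\perp\subset E''$. We set $\norm{x}_M=\sup\{m(x);\,m\in M,\ \norm m\le1\}$. We say that $M$ \emph{norms} $E$ if $\norm x_M\ge c\norm x$ for some $c>0$ and all $x\in E$.
\item Every family of open subsets of $E$ has a countable subfamily with the same union. Hence, given countably many $\sigma(E,M)$-open sets, there is a separating sequence in $M$ generating a topology in which they are all open.
\item A \emph{portion} of a non-empty weak-star compact set $L\subset E'$ is a non-empty relatively weak-star open subset. Such an $L$ is weak-star metrizable. For $z\in E''$ and a portion $U$, we put
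\[
\osc(z,U)=\sup\{z(\alpha)-z(\beta);\,\alpha,\beta\in U\}.
\]
As a function of $z$, this is a weak-star lower semicontinuous seminorm.
\end{itemize}

\subsection{A primer on the weak sequential completion}

We denote by $\hE$ the subspace of $E''$ formed by the weak-star limits of sequences in $E$, with the weak-star topology. Thus $M$ separates the points of $\hE$ precisely when every weakly Cauchy sequence tending to $0$ in $\sigma(E,M)$ is weakly null.

The space $\hE$ is quasi-Polish if and only if countably many elements of $E'$ separate its points. Indeed, if it is quasi-Polish, then $\{0\}$ is a countable intersection of open sets, each containing the common kernel of finitely many functionals.

\begin{theorem}[Odell--Rosenthal \cite{OR}]\label{thm:OR}
An element of $E''$ belongs to $\hE$ if and only if its restriction to $B_{E'}$ is of the first Baire class for the weak-star topology. Moreover, $\hE=E''$ if and only if $E$ contains no isomorphic copy of $\ell^1$.
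\end{theorem}

Together with Baire's characterization of first class functions, this gives for every $z\in E''\setminus\hE$ a non-empty weak-star compact $L\subset E'$ and a $\delta>0$ such that
\begin{equation}\label{eq:wild}
\osc(z,U)>\delta\quad\text{for every portion $U$ of $L$.}
\end{equation}

We use three more classical results.
\begin{itemize}
\item (Schur) Weakly Cauchy sequences in $\ell^1$ converge in norm.
\item (Troyanski \cite{Tr}) Every reflexive space has an equivalent locally uniformly convex norm $\abs\cdot$. This means that $\abs{a_n}\to\abs a$ and $\abs{a_n+a}\to2\abs a$ imply $a_n\to a$.
\item (Grothendieck \cite{Gr}) A bounded set $H\subset C[0,1]'$ is relatively weakly compact if $\sup_{\nu\in H}\abs{\nu(x_k)}\to0$ for every weakly null sequence $(x_k)$ in $C[0,1]$.
\end{itemize}

A Banach space $G$ is \emph{$L$-embedded} if $G''=G\oplus G_s$ with $\norm{y+s}=\norm y+\norm s$ for $y\in G$ and $s\in G_s$. Reflexive spaces, $L^1$-spaces and preduals of von Neumann algebras are examples \cite[Chapter IV]{HWW}.

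\subsection{Infinite-dimensional neural networks}

Let $V=\ell^2(\N)$, let $\Pi_N$ be the projection onto the first $N$ coordinates, and let $\mathcal Q=\{a\in V;\,0\le a_i\le1/i\}$. We fix a bounded Lipschitz activation $\sigma:V\to V$ with the separating property of \cite{BDG,Ga}. A separating sequence $(\phi_i)\subset E'$ defines the injection
\[
F:E\to\mathcal Q,\qquad F(x)_i=\frac1{2i}\Big(1+\frac2\pi\arctan\phi_i(x)\Big).
\]
The metric $d(x,y)=\norm{F(x)-F(y)}_V$ induces the topology generated by the $\phi_i$. A \emph{network over $(\phi_i)$} is a function
\[
\mathcal N(x)=\sum_{j=1}^J\big\langle\ell_j\circ\Pi_N,\ \sigma(\Pi_NA_j\Pi_NF(x)+\Pi_Nb_j)\big\rangle,
\]
where $J,N\in\N$, $\ell_j\in V'$, $A_j\in\mathcal L(V)$ and $b_j\in V$. The following is \cite[Corollary 4.4]{Ga}, applied to the compact space $\mathcal Q$.

\begin{theorem}\label{thm:uat}
For every $u\in C(\mathcal Q)$ and $\varepsilon>0$ there is a network $\mathcal N$ over $(\phi_i)$ with $\abs{\mathcal N-u\circ F}<\varepsilon$ on $E$.
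\end{theorem}

\section{Neural network architectures for the weak topology}\label{sec:arch}

\begin{definition}
Let $M$ be a space of sensors. We denote by $S(M)$ the set of $g\in C(E_w)$ such that $\mathcal N_n\uc g$ for some sequence of networks over a separating sequence in $M$. We call $M$ \emph{sequentially universal} if $S(M)=C(E_w)$.
\end{definition}

The setting of \cite{Ga} is the one in which $M$ is the span of a prescribed sequence. Larger spaces $M$ describe sensors that can be chosen subject to linear constraints. A function is \emph{$M$-cylindrical} if it has the form $G(m_1,\dots,m_k)$ with $G\in C(\R^k)$ and $m_i\in M$.

\begin{lemma}\label{lem:cyl}
A function $g\in C(E_w)$ lies in $S(M)$ if and only if $g_n\uc g$ for some $M$-cylindrical functions $g_n$. If $M$ is spanned by a separating sequence, the networks can be taken over that sequence.
\end{lemma}

\begin{proof}
Networks are cylindrical. Conversely, take a separating sequence $(\phi_i)\subset M$ whose span contains all sensors used by the $g_n$. Each $g_n$ is a continuous function of finitely many $\phi_i$, and these are bounded on $nB_E$. By Tietze's theorem, $g_n=u_n\circ F$ on $nB_E$ for some $u_n\in C(\mathcal Q)$. Apply Theorem \ref{thm:uat} to $u_n$ with $\varepsilon=1/n$, and recall that weakly compact sets are bounded.
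\end{proof}

\begin{proposition}\label{prop:criterion}
For $g\in C(E_w)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $g\in S(M)$.
\item[(ii)] For every $\varepsilon>0$ there is a countable family $\mathcal P$ of subsets of $E$ such that every weakly compact set lies in some member of $\mathcal P$, and
\begin{equation}\label{eq:control}
\limsup_\gamma\abs{g(x_\gamma)-g(x)}\le\varepsilon
\end{equation}
whenever a net $(x_\gamma)$ in one member of $\mathcal P$ converges in $\sigma(E,M)$ to a point $x\in E$.
\item[(iii)] $g$ is continuous for the topology generated by the functions in $C(E_w)$ that satisfy \textup{(ii)}.
\end{enumerate}
In particular, $M$ is sequentially universal if and only if $E'\subset S(M)$.
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). Let $g_k\uc g$ with $g_k$ cylindrical, and put
\begin{equation}\label{eq:Pn}
P_n=\{x\in E;\,\abs{g_k(x)-g(x)}\le\varepsilon\text{ for all }k\ge n\}.
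\end{equation}
Every weakly compact set lies in some $P_n$. For a net in $P_n$, the left side of \eqref{eq:control} is at most $\varepsilon+\abs{g_k(x)-g(x)}$ for each $k\ge n$, because $g_k$ is $\sigma(E,M)$-continuous. Let $k\to\infty$.

The implication (ii)$\Rightarrow$(iii) is trivial. We prove (iii)$\Rightarrow$(i) in two steps.

\emph{Step 1. For every $j\in\N$ there are $\sigma(E,M)$-closed sets $P^j_1,P^j_2,\dots$ such that $g$ oscillates by at most $1/j$ on each of them, and every weakly compact set is covered by finitely many of them.}

Given $x\in E$, choose $h_1,\dots,h_r$ satisfying (ii) and $\delta>0$ such that $g$ oscillates by at most $1/j$ on
\[
W=\{y;\,\max_i\abs{h_i(y)-h_i(x)}\le2\delta\}.
\]
Let $W'$ be the weakly open set on which the maximum is less than $\delta$. Countably many of the sets $W'$ cover $E$. For each of them, take the $\sigma(E,M)$-closures of all sets $W'\cap P_1\cap\dots\cap P_r$, where $P_i$ runs through the family given by (ii) for $h_i$ and $\delta$. By \eqref{eq:control}, these closures lie in $W$. A weakly compact set is covered by finitely many $W'$, and for each of those it lies in some $P_1\cap\dots\cap P_r$.

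\emph{Step 2. Construction of the networks.}

Choose a separating sequence in $M$ for which all the $P^j_k$ are $d$-closed. Put
\[
C^j_n=\bigcup_k\big\{x\in P^j_k;\ d(x,P^j_l)\ge2/n\text{ for all $l<k$ with }P^j_l\cap P^j_k=\emptyset\big\}.
\]
Two points of $C^j_n$ at distance less than $2/n$ lie in sets $P^j_k$ and $P^j_l$ that intersect. Hence
\begin{equation}\label{eq:modulus}
x,y\in C^j_n,\quad d(x,y)<2/n\quad\Longrightarrow\quad\abs{g(x)-g(y)}\le2/j.
\end{equation}
If $\K$ is weakly compact, then $\K\cap P^j_k$ is $d$-compact, so it has positive distance from each $P^j_l$ disjoint from $P^j_k$. Therefore, for fixed $j$ and all large $n$, the set $\K$ lies in $D^j_n:=C^1_n\cap\dots\cap C^j_n$. We also set $D^0_n=E$.

Fix $n$. Take a finite partition of unity $(p_r)$ on $\mathcal Q$, subordinate to open balls $O_r$ of radius $1/n$. If $O_r$ meets $F(E)$, let $j(r)$ be the largest $j\le n$ such that $O_r$ meets $F(D^j_n)$, and choose $y_r\in D^{j(r)}_n$ with $F(y_r)\in O_r$. Otherwise let $y_r=0$. Define
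\[
u_n=\sum_rg(y_r)p_r\in C(\mathcal Q).
\]
Let $1\le j\le n$ and $x\in D^j_n$. If $p_r(F(x))>0$, then $j(r)\ge j$, so $y_r\in C^j_n$ and $d(x,y_r)<2/n$. By \eqref{eq:modulus}, $\abs{u_n(F(x))-g(x)}\le2/j$. Thus $u_n\circ F\uc g$, and Theorem \ref{thm:uat} gives (i).

The last assertion follows from (iii), since $E'$ generates the weak topology.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Sequential universal approximation: necessary conditions}

\begin{lemma}\label{lem:norming}
Let $\phi\in E'$ be a pointwise limit of a sequence of $M$-cylindrical functions. Then $\abs\phi\le C\norm\cdot_M$ for some $C$. Consequently, some sequence in $M$ converges to $\phi$ uniformly on norm compact sets.
\end{lemma}

\begin{proof}
The sets \eqref{eq:Pn}, with $g=\phi$ and $\varepsilon=1$, are norm closed and cover $E$. By Baire's theorem, one of them contains a ball. The proof of \eqref{eq:control} used only pointwise convergence, so $\phi$ is bounded on the $\sigma(E,M)$-closure of that ball, and hence on the $\sigma(E,M)$-closure of $B_E$. By the bipolar theorem the latter is $\{\norm\cdot_M\le1\}$, which gives the estimate.

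A second use of the bipolar theorem puts $\phi$ in the weak-star closure of $M\cap CB_{E'}$. Since this ball is weak-star metrizable, $\phi$ is the weak-star limit of a bounded sequence in $M$.
\end{proof}

The next lemma is a non-linear version of the familiar passage from a weakly Cauchy sequence to its differences. We state it in the generality needed in the Appendix.

\begin{definition}
A family $\mathcal F$ of sequences in $E$ is \emph{self-correcting} if for every $(x_n)\in\mathcal F$ there are sequences $(x_{n,l})_l\in\mathcal F$, one for each $n$, such that $x_n-x_{n,l(n)}\to0$ weakly for every choice of indices $l(n)>n$. We put
\[
\mathcal A(\mathcal F)=\{g\in C(E_w);\ g(y\pm x_n)\to g(y)\text{ for all }y\in E,\ (x_n)\in\mathcal F\}.
\]
\end{definition}

A single weakly Cauchy sequence forms a self-correcting family.

\begin{lemma}\label{lem:closed}
If $\mathcal F$ is self-correcting, then $[\mathcal A(\mathcal F)]=\mathcal A(\mathcal F)$.
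\end{lemma}

\begin{proof}
Let $g_k\in\mathcal A(\mathcal F)$ and $g_k\uc g$. Fix $y\in E$, $(x_n)\in\mathcal F$ and $t=\pm1$. Choose $k(n)\ge n$ with
\[
\abs{g_{k(n)}(y+tx_n)-g(y+tx_n)}<1/n.
\]
Since $g_{k(n)}\in\mathcal A(\mathcal F)$, there is $l(n)>n$ such that $v_n=y+tx_n-tx_{n,l(n)}$ satisfies
\[
\abs{g_{k(n)}(v_n)-g_{k(n)}(y+tx_n)}<1/n.
\]
Now $v_n\to y$ weakly, so the $v_n$ lie in a weakly compact set, and $g_{k(n)}(v_n)-g(v_n)\to0$. As $g(v_n)\to g(y)$, we conclude that $g(y+tx_n)\to g(y)$.
\end{proof}

\begin{theorem}\label{thm:nec}
Every $\phi\in E'\cap[S(M)]$ is annihilated by $M^\perp\cap\hE$. Moreover, a sequentially universal space of sensors satisfies
\begin{enumerate}
\item[(N1)] $M$ norms $E$;
\item[(N2)] $M$ separates the points of $\hE$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\in M^\perp$ be the weak-star limit of $(x_n)\subset E$. All $M$-cylindrical functions lie in $\mathcal A(\{(x_n)\})$, and by Lemma \ref{lem:closed} so does $\phi$. Hence $z(\phi)=\lim_n\phi(x_n)=0$. This proves the first assertion, and (N2) follows.

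By Lemma \ref{lem:norming}, sequential universality makes $\{\norm\cdot_M\le1\}$ weakly bounded, hence bounded. This is (N1).
\end{proof}

\subsection{Sequential universal approximation: sufficient conditions}

The elements of $M^\perp$ are the perturbations that the sensors cannot see. If (N2) holds, each non-zero one oscillates everywhere on some set $L$, by \eqref{eq:wild}. The elements of a weakly compact set, in contrast, are all nearly constant on a common portion of $L$. We now turn this difference into an approximation result.

Let $T(M)$ be the set of $\phi\in E'$ with the following property: for every $\eta>0$ there are non-empty weak-star compact sets $L_1,\dots,L_k\subset E'$ such that
\begin{equation}\label{eq:test}
\abs{z(\phi)}\le\eta\norm z+\sum_{i=1}^k\osc(z,U_i)
\end{equation}
for all $z\in M^\perp$ and all portions $U_i$ of $L_i$. By concatenating and rescaling the lists $(L_i)$, one sees that $T(M)$ is a linear subspace. It contains $M$, and the term $\eta\norm z$ makes it norm closed.

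\begin{proposition}\label{prop:test}
If $M$ norms $E$, then $T(M)\subset S(M)$.
\end{proposition}

\begin{proof}
Let $\norm\cdot_M\ge c\norm\cdot$, $\phi\in T(M)$ and $\varepsilon>0$. We verify condition (ii) of Proposition \ref{prop:criterion}. For $R\in\N$, choose $L_1,\dots,L_k$ as in \eqref{eq:test}, with $\eta R(1+1/c)=\varepsilon$. Consider the sets
\[
P=\Big\{x\in RB_E;\ \sum_{i=1}^k\osc(x,U_i)\le\varepsilon\Big\},
\]
where $U_i$ runs through a countable base of portions of $L_i$. As $R$ varies, we obtain a countable family.

Let $\K\subset RB_E$ be weakly compact. It is metrizable, so $C(\K)$ has a dense sequence $(h_j)$. The sets
\[
\{\alpha\in L_i;\ \abs{\alpha(x)-h_j(x)}\le\varepsilon/(2k)\text{ for all }x\in\K\},\qquad j\in\N,
\]
are weak-star closed and cover $L_i$. By Baire's theorem, one of them contains a basic portion $U_i$. Then $\osc(x,U_i)\le\varepsilon/k$ for all $x\in\K$. So $\K$ lies in a member of our family.

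Now let a net $(x_\gamma)$ in $P$ converge to $x\in E$ in $\sigma(E,M)$. Then $\norm x_M\le R$, so $\norm x\le R/c$. Every subnet has a further subnet converging weak-star in $E''$ to a point $x+z$, where
\[
z\in M^\perp,\qquad\norm z\le R(1+1/c),\qquad\sum_i\osc(x+z,U_i)\le\varepsilon.
\]
Since $x$ is weak-star continuous on $E'$, there are portions $U_i'\subset U_i$ with $\sum_i\osc(x,U_i')\le\varepsilon$. Hence $\sum_i\osc(z,U_i')\le2\varepsilon$, and \eqref{eq:test} gives $\abs{z(\phi)}\le3\varepsilon$. It follows that $\limsup_\gamma\abs{\phi(x_\gamma)-\phi(x)}\le3\varepsilon$.
\end{proof}

We can now prove the main approximation theorem.

\begin{theorem}\label{thm:suff}
Let $M$ be a space of sensors on a separable Banach space $E$. Assume one of the following:
\begin{enumerate}
\item[(a)] $E$ contains no copy of $\ell^1$;
\item[(b)] $E$ is isomorphic to a subspace of an $L$-embedded space;
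\item[(c)] $E'/\overline M$ is reflexive, for instance finite-dimensional.
\end{enumerate}
Then $M$ is sequentially universal if and only if it satisfies \textup{(N1)} and \textup{(N2)}. In case \textup{(a)} these conditions amount to $\overline M=E'$, and in case \textup{(b)} to \textup{(N1)} alone.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{thm:nec}. For sufficiency, by Propositions \ref{prop:criterion} and \ref{prop:test}, it is enough to show that $T(M)=E'$.

(a) By Theorem \ref{thm:OR}, (N2) means that $M^\perp=\{0\}$, that is, $\overline M=E'$. This implies (N1) and $T(M)=E'$.

(b) We assume only (N1). After renorming, $E$ is a subspace of an $L$-embedded space $G$, and $E''=E^{\perp\perp}\subset G''$. We claim that
\begin{equation}\label{eq:Lemb}
\osc(z,U)\ge\dist(z,E)\quad\text{for all $z\in E''$ and all portions $U$ of $B_{E'}$.}
\end{equation}
Write $z=y+s$ with $y\in G$ and $s\in G_s$. Testing against $E^\perp\subset G'$ gives $\dist(y,E)\le\norm s$, so $\dist(z,E)\le2\norm s$. We may thus assume $s\ne0$.

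Take $\alpha\in B_{G'}$ with $\alpha|_E\in U$. The two functionals
\[
y'+ts\mapsto\alpha(y')\pm t\norm s,\qquad y'\in G,\ t\in\R,
\]
have norm at most $1$, and they extend to $G''$ with the same bound. By Goldstine's theorem there are $\beta_\pm\in B_{G'}$ such that $\beta_\pm|_E\in U$ and $z(\beta_\pm)$ is as close as we wish to $\alpha(y)\pm\norm s$. Hence $\osc(z,U)\ge2\norm s$, which proves \eqref{eq:Lemb}.

For $z\in M^\perp$ and $x\in E$ we have $c\norm x\le\norm x_M\le\norm{x-z}$. Therefore $\norm z\le(1+1/c)\dist(z,E)$. By \eqref{eq:Lemb}, every $\phi\in E'$ satisfies \eqref{eq:test} with the single set $L_1=(1+1/c)\norm\phi B_{E'}$.

(c) Suppose that $T(M)\ne E'$, and take $z\in E''\setminus\{0\}$ vanishing on $T(M)$. Then $z\in M^\perp$, so $z\notin\hE$ by (N2). Let $L$ and $\delta$ be as in \eqref{eq:wild}. We will find $\phi\in T(M)$ with $z(\phi)\ge\delta$, which is a contradiction.

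Let $q:E'\to H=E'/\overline M$ be the quotient map, and identify $H'$ with $M^\perp$. For a portion $U$ of $L$, put
\[
A_U=\{a\in\overline{\operatorname{conv}}\,q(U-U);\ z(a)\ge\delta\}.
\]
These sets are non-empty, convex, weakly compact and uniformly bounded, and they shrink when $U$ shrinks. Moreover,
\begin{equation}\label{eq:AU}
\abs{w(a)}\le\osc(w,U),\qquad w\in M^\perp,\ a\in A_U.
\end{equation}
Let $\abs\cdot$ be an equivalent locally uniformly convex norm on $H$, and let $a_U$ minimize it on $A_U$. Starting from $U_0=L$, choose portions $U_n\subset U_{n-1}$ with
\[
\abs{a_{U_n}}>\sup\{\abs{a_W};\,W\subset U_{n-1}\text{ a portion}\}-1/n.
\]
The numbers $\abs{a_{U_n}}$ increase to a limit $m$. A weak cluster point $a$ of $(a_{U_n})$ lies in every $A_{U_n}$. Hence $\abs a\ge m$, and $\abs a=m$ by weak lower semicontinuity.

Let $W_n\subset U_n$ be arbitrary portions. Both $a_{W_n}$ and $a$ lie in the convex set $A_{U_n}$, so
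\[
\abs{a_{U_n}}\le\abs{a_{W_n}}\le\abs{a_{U_n}}+1/n,\qquad\abs{a_{W_n}+a}\ge2\abs{a_{U_n}}.
\]
Local uniform convexity gives $a_{W_n}\to a$. Since the $W_n$ were arbitrary, for every $\eta>0$ there is $n$ such that $\norm{a_W-a}\le\eta$ for all portions $W\subset U_n$.

Choose $\phi\in E'$ with $q\phi=a$. By \eqref{eq:AU}, for all such $W$,
\[
\abs{w(\phi)}\le\eta\norm w+\osc(w,W),\qquad w\in M^\perp.
\]
Every portion of the weak-star closure $L_1$ of $U_n$ contains such a $W$. So \eqref{eq:test} holds and $\phi\in T(M)$, while $z(\phi)=z(a)\ge\delta$.
\end{proof}

The sensors proposed in \cite[Example 2.5]{Ga} satisfy (N1). By part (b), the networks of that example are sequentially universal on all separable subspaces of $L$-embedded spaces. They may fail on very simple spaces: on the space of convergent sequences, the coordinates satisfy (N1) but not (N2), and the functional $x\mapsto\lim_nx_n$ is out of reach.

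\subsection{Linear targets and non-linear networks}

By Lemma \ref{lem:norming}, non-linearity brings no advantage for linear targets in the norm topology. The weak topology behaves differently. Recall that the weakly compact subsets of $C[0,1]$ are the bounded, pointwise compact ones.

\begin{theorem}\label{thm:nonlinear}
Let $E=C[0,1]$.
\begin{enumerate}
\item[(i)] For every linear subspace $M\subset E'$ we have $[M]=\overline M$.
\item[(ii)] The closed hyperplane $M=\{\nu\in E';\,\nu(\mathbb Q\cap[0,1])=0\}$ is sequentially universal.
\item[(iii)] Let $A,B\subset[0,1]$ be disjoint countable sets, with $A$ dense and $b_0\in B$. Let $M$ be spanned by the separating sequence
\[
x\mapsto x(a)\quad(a\in A),\qquad x\mapsto x(b)-x(b_0)\quad(b\in B).
\]
Then $\delta_{b_0}\notin[M]$. If $A\cap D$ and $B\cap D$ are both dense in some non-empty closed set $D\subset[0,1]$, then $\delta_{b_0}\in S(M)$. If there is no such $D$, then $\delta_{b_0}\notin[S(M)]$.
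\end{enumerate}
\end{theorem}

\begin{proof}
(i) Clearly $\overline M\subset[M]$. Let $m_n\in\overline M$ and $m_n\uc\phi$. Then $\phi\in E'$, and the measures $\nu_n=m_n-\phi$ are uniformly bounded. If $(x_k)$ is weakly null, then $\sup_k\abs{\nu_n(x_k)}\to0$ as $n\to\infty$, and hence $\sup_n\abs{\nu_n(x_k)}\to0$ as $k\to\infty$. By Grothendieck's criterion, $\{\nu_n\}$ is relatively weakly compact. As $\nu_n\to0$ weak-star, it follows that $\nu_n\to0$ weakly. Thus $\phi\in\overline M$.

(ii) The evaluations at irrational points lie in $M$, which gives (N1). The space $M^\perp$ is spanned by $z(\nu)=\nu(\mathbb Q\cap[0,1])$. If $z$ belonged to $\hE$, the indicator function of the rationals would be a pointwise limit of continuous functions, which it is not. So (N2) holds, and Theorem \ref{thm:suff}(c) applies.

(iii) All the sensors lie in the closed subspace $\{\nu;\,\nu(B)=0\}$, and $\delta_{b_0}$ does not. So $\delta_{b_0}\notin[M]$ by (i).

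Suppose that $D$ exists, and put $L=\{\delta_t;\,t\in D\}$. Every $z\in M^\perp$ satisfies $z(\delta_a)=0$ for $a\in A$ and $z(\delta_b)=z(\delta_{b_0})$ for $b\in B$. Hence $\abs{z(\delta_{b_0})}\le\osc(z,U)$ for every portion $U$ of $L$. Since $A$ is dense, $M$ norms $E$, and Proposition \ref{prop:test} gives $\delta_{b_0}\in S(M)$.

Suppose that no such $D$ exists. We use Hausdorff's classical exhaustion. From every non-empty closed set one can remove a non-empty relatively open piece that misses $A$ or misses $B$. Start with $[0,1]$ and repeat this, taking intersections at limit ordinals. The process ends at a countable ordinal, and it partitions $[0,1]$ into countably many $F_\sigma$ pieces.

The union $H$ of the pieces missing $A$ contains $B$, and both $H$ and its complement are $F_\sigma$. So $1_H$ is the pointwise limit of a bounded sequence in $C[0,1]$. By dominated convergence, $z(\nu)=\nu(H)$ defines an element of $\hE$. It lies in $M^\perp$ and satisfies $z(\delta_{b_0})=1$. Theorem \ref{thm:nec} concludes the proof.
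\end{proof}

Let us comment on the case in which $B$ is dense as well. The mechanism behind the proof is a search. One looks for an interval on which the readings at $A$ are almost constant, and there compares a reading at $A$ with a reading at $B$. By Baire's theorem, some interval works for all inputs from a given weakly compact set. Which interval it is depends on that set, and a linear method has to fix its weights before seeing the input.

\section{On the necessity of a quasi-Polish completion}\label{sec:obstruction}

So far the networks were built on linear sensors. We now allow arbitrary architectures. Following \cite[Section 5]{Ga}, we call $\Phi\subset C(E_w)$ a \emph{stable family} if it is a countable union of images of continuous maps $\Theta\to C(E_w)$. Here each $\Theta$ is a subset of a Euclidean space, and $C(E_w)$ carries the topology of compact convergence. The networks over any separating sequence form a stable family \cite[Proposition 5.5]{Ga}.

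\begin{lemma}\label{lem:stable}
For every stable family $\Phi$ there is a sequence $(\phi_i)\subset E'$ with the following property. If $\mathcal F$ is self-correcting and $\phi_i(x_n)\to0$ for every $i$ and every $(x_n)\in\mathcal F$, then $[\Phi]\subset\mathcal A(\mathcal F)$.
\end{lemma}

\begin{proof}
Restricting the parameters to countable dense sets gives a countable $\Phi_0\subset\Phi$ with $[\Phi_0]=[\Phi]$. The preimages of open rational intervals under members of $\Phi_0$ are countably many weakly open sets. So all members of $\Phi_0$ are continuous for the topology generated by one sequence $(\phi_i)\subset E'$. For $\mathcal F$ as in the statement, $\Phi_0\subset\mathcal A(\mathcal F)$, and Lemma \ref{lem:closed} applies.
\end{proof}

\begin{theorem}\label{thm:obstruction}
Let $\Phi$ be a stable family on $E_w$. If $E'\subset[\Phi]$, then $\hE$ is quasi-Polish. If $E=C[0,1]$, then $[\Phi]$ contains at most countably many point evaluations.
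\end{theorem}

\begin{proof}
Take $(\phi_i)$ from Lemma \ref{lem:stable}. Applying the lemma to a single weakly Cauchy sequence, we see that an element of $\hE$ annihilating all the $\phi_i$ annihilates $E'\cap[\Phi]$. So if $E'\subset[\Phi]$, the $\phi_i$ separate the points of $\hE$.

For $E=C[0,1]$, the functional $z_t(\nu)=\nu(\{t\})$ lies in $\hE$, being the limit of tent functions shrinking to $t$. If $t$ is not among the countably many atoms of the measures $\phi_i$, then $z_t$ annihilates all of them, while $z_t(\delta_t)=1$. Hence $\delta_t\notin[\Phi]$.
\end{proof}

For two large classes of spaces, this is the only obstruction. Recall that $u\ge0$ is a \emph{weak order unit} of a Banach lattice if $\phi\wedge u=0$ implies $\phi=0$. In that case $\phi\wedge nu\uparrow\phi$ for every $\phi\ge0$. For the standard lattice theory used below, see \cite{MN}.

\begin{theorem}\label{thm:classes}
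Assume that the separable space $E$ either contains no copy of $\ell^1$ or is a Banach lattice. Then the following are equivalent.
\begin{enumerate}
\item[(i)] Some stable family $\Phi$ satisfies $[\Phi]=C(E_w)$.
\item[(ii)] $\hE$ is quasi-Polish.
\item[(iii)] $E'$ is separable in the first case, and $E'$ has a weak order unit in the second.
\end{enumerate}
For $\Phi$ one may take the networks over a suitable sequence in $E'$. In the first case a single limit suffices.
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is Theorem \ref{thm:obstruction}. If $E$ contains no copy of $\ell^1$, then (ii) says that a sequence in $E'$ separates the points of $E''$, which means that $E'$ is separable. Theorem \ref{thm:suff}(a) and Lemma \ref{lem:cyl} complete this case. From now on, $E$ is a Banach lattice.

(ii)$\Rightarrow$(iii). Let $(\phi_i)\subset B_{E'}$ separate the points of $\hE$, and put $u=\sum_i2^{-i}\abs{\phi_i}$. Suppose that $\phi\wedge u=0$ for some non-zero $\phi\ge0$, and take $e\ge0$ with $\phi(e)=1$. By the Riesz--Kantorovich formula, there are $0\le y_n\le e$ with
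\[
u(y_n)+\phi(e-y_n)<2^{-n-1}.
\]
The sequence $x_n=y_1\wedge\dots\wedge y_n$ is positive and decreasing, hence weakly Cauchy. We have $\abs{\phi_i(x_n)}\le2^iu(x_n)\to0$, whereas
\[
\phi(x_n)\ge1-\sum_{k\le n}\phi(e-y_k)\ge1/2.
\]
This contradicts the choice of $(\phi_i)$.

(iii)$\Rightarrow$(i). Let $v\in E'$ be positive. By Kakutani's theorem, the Hausdorff completion of $E$ for the seminorm $v(\abs x)$ is a separable space $L^1(\nu)$ with $\nu$ finite. Let $j:E\to L^1(\nu)$ be the canonical map. Its adjoint $j'$ is an order isomorphism of $L^\infty(\nu)$ onto the ideal $I_v\subset E'$ generated by $v$. By the Dunford--Pettis theorem, $j$ maps weakly compact sets to uniformly integrable ones. Therefore
\begin{equation}\label{eq:DP}
\sup_n\norm{h_n}_\infty<\infty,\quad h_n\to h\text{ in measure}\quad\Longrightarrow\quad j'h_n\uc j'h.
\end{equation}

First let $v=u$ be a weak order unit. Choose a countable subset of the unit ball of $L^\infty(\nu)$ that is dense for convergence in measure, and let $M$ be the span of its image under $j'$. By \eqref{eq:DP}, every element of $I_u$ is the limit of a sequence in $M$.

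Next let $v=\phi\ge0$ be arbitrary. Then $\phi\wedge nu=j'h_n$ for an increasing sequence $0\le h_n\le1$, so \eqref{eq:DP} gives $\phi\wedge nu\uc\phi$. Thus every element of $E'$ is the limit of a sequence in $I_u$. In particular, $M$ separates the points of $E$.

Let $\Phi$ consist of the networks over a sequence spanning $M$. By Lemma \ref{lem:cyl}, $[\Phi]$ contains the $M$-cylindrical functions. Convergence $\uc$ of finitely many functionals is preserved under composition with any $G\in C(\R^k)$. Applying this twice, we find that $[\Phi]$ contains the $E'$-cylindrical functions. It therefore contains $S(E')$, which is $C(E_w)$ by Proposition \ref{prop:criterion}.
\end{proof}

For example, the James tree space \cite{Ja} is separable, contains no copy of $\ell^1$, and has a non-separable dual. Like $C[0,1]$, it admits no stable family as in (i). Both spaces are quasi-Polish in the weak topology, so they do carry dense stable families.

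\section{Appendix}

We show that the structural assumptions in Theorems \ref{thm:suff} and \ref{thm:classes} cannot simply be dropped. Let $Y$ be the completion of the finitely supported arrays $c=(c_{ij})_{i<j}$ under the norm
\[
\norm c_Y=\sup_n\sum_{i\le n\le j}\abs{c_{ij}}.
\]
The unit vectors $e_{ij}$ form an unconditional basis, and each row map $c\mapsto(c_{ij})_j$ is a contraction into $\ell^1$. We use two observations.
\begin{enumerate}
\item[(O1)] Every sequence $(e_{i,j(i)})_i$ is weakly null. Indeed, each subsequence has a further subsequence whose intervals $[i,j(i)]$ are disjoint, and that one is isometrically equivalent to the basis of $c_0$.
\item[(O2)] In a space with an unconditional basis $(e_k)$, a weakly Cauchy sequence whose coordinates tend to $0$ is weakly null. Indeed, for each functional $\psi$ the map $c\mapsto(\psi(e_k)c_k)_k$ is bounded into $\ell^1$, and Schur's theorem applies.
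\end{enumerate}

\subsection{Conditions (N1) and (N2) do not suffice in general}

\begin{example}
Let $E=\ell^1\oplus_1Y$, with elements $(a,c)$, and let $(w_i)$ be the basis of $\ell^1$. Let $M$ be spanned by the functionals $c_{ij}$ and $a_i-\sum_jc_{ij}$.

For $n>k$ and signs $\epsilon_i$, the functional $\sum_{i\le k}\epsilon_i(a_i-\sum_{j\ge n}c_{ij})$ belongs to $M$ and has norm at most $1$. Letting $n\to\infty$ and then $k\to\infty$ gives $\norm{(a,c)}_M\ge\norm a_1$. The coordinate functionals give $\norm{(a,c)}_M\ge\norm c_Y$. So (N1) holds. Condition (N2) follows by applying (O2) first in $Y$ and then in $\ell^1$.

Nevertheless, $\phi(a,c)=\sum_ia_i$ is not in $S(M)$. Suppose that $g_k\uc\phi$ with $g_k$ cylindrical. Choose $k(i)\ge i$ with $g_{k(i)}(w_i)>1/2$. As $j\to\infty$, we have $-e_{ij}\to w_i$ in $\sigma(E,M)$. Hence $g_{k(i)}(-e_{i,j(i)})>1/2$ for some $j(i)$. By (O1), the points $-e_{i,j(i)}$ lie in a weakly compact set on which $\phi$ vanishes, a contradiction.
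\end{example}

\subsection{A quasi-Polish completion does not suffice in general}

\begin{proposition}
There is a separable Banach space $E$ such that $\hE$ is quasi-Polish, but $E'\not\subset[\Phi]$ for every stable family $\Phi$ on $E_w$.
\end{proposition}

\begin{proof}
Let $\mathcal T$ be the tree of finite strictly increasing sequences in $\N$. We write $\abs s$ for the length of $s$, and $si$ for $s$ followed by $i$. Let $G$ be the completion of the finitely supported families $(c_s)_{s\in\mathcal T\setminus\{\emptyset\}}$ under
\begin{equation}\label{eq:Gnorm}
\norm c=\sum_i\abs{c_{(i)}}+\sum_{s\in\mathcal T}4^{\abs s}\norm{(c_{sij})_{i<j}}_Y,
\end{equation}
where entries outside $\mathcal T$ are read as $0$. The unit vectors $e_s$ form an unconditional basis. For $s\ne\emptyset$, let $x_s$ be the sum of the $e_r$ over the non-empty initial segments $r$ of $s$. Define bounded functionals
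\[
d_s(c)=c_s-\sum_jc_{sj},\qquad\phi(c)=\sum_ic_{(i)}.
\]
Then $d_s(x_r)$ equals $1$ if $r=s$ and $0$ otherwise, and $\phi(x_s)=1$.

\emph{Step 1. The functionals $d_s$ separate the points of $\widehat G$.}

Consider a weakly Cauchy sequence on which every $d_s$ tends to $0$, and let $c$ be its coordinatewise limit. The expression \eqref{eq:Gnorm} is finite for $c$. By Schur's theorem the rows converge in $\ell^1$, so $c_s=\sum_jc_{sj}$ for all $s\ne\emptyset$. By (O2), it suffices to show that $c=0$.

Suppose that $c_r\ne0$. Start a random walk at $r$ that moves from $s$ to $sj$ with probability $\abs{c_{sj}}/\sum_l\abs{c_{sl}}$. The denominator is at least $\abs{c_s}$. So the walk is well defined, and it visits $s$ with probability at most $\abs{c_s}/\abs{c_r}$. For $k\ge\abs r$, let $S_k$ be the visited node of length $k$, and let $I_k$ be its last entry.

For a node $s$ of length $k$ that is visited with positive probability, let $h(s)$ be the least $n\in\N$ with $\mathbb P(I_{k+1}>n\mid S_k=s)\le2^{-k}$. By minimality,
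\[
\mathbb P(I_{k+1}\ge h(s)\mid S_k=s)>2^{-k}.
\]
Put $C=\norm c/\abs{c_r}$. Conditioning on $S_{k+1}$, we obtain
\begin{align*}
2^{-k-1}\,\mathbb P\big(I_{k+1}\le h(S_k)\le h(S_{k+1})\big)
&\le\mathbb P\big(I_{k+1}\le h(S_k)\le I_{k+2}\big)\\
&\le\frac1{\abs{c_r}}\sum_{\abs s=k}\norm{(c_{sij})_{i<j}}_Y\le C4^{-k}.
\end{align*}
Also $\mathbb P(I_{k+1}>h(S_k))\le2^{-k}$. Therefore
\[
\mathbb P\big(h(S_{k+1})\ge h(S_k)\big)\le(1+2C)2^{-k}.
\]
By the Borel--Cantelli lemma, the positive integers $h(S_k)$ are almost surely strictly decreasing from some point on, which is impossible.

\emph{Step 2. The space $E$.}

Enumerate $\mathcal T\setminus\{\emptyset\}$ as $s_1,s_2,\dots$, and let $\Delta=\{0,1\}^\N$. For $t\in\Delta$ and $s=s_n$, let $x^t_s\in C(\Delta,G)$ equal $x_s$ on the points sharing their first $n$ digits with $t$, and $0$ elsewhere. Let $E$ be the closed span of these countably many functions. A bounded sequence in $E$ that is weakly null at every point of $\Delta$ is weakly null, by dominated convergence in $C(\Delta\times B_{G'})$.

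For $f\in E$, the number $d_{s_n}(f(t))$ depends only on the first $n$ digits of $t$. So the maps $f\mapsto d_s(f(t))$ form a countable subset of $E'$. By Step 1, a weakly Cauchy sequence on which they all tend to $0$ is weakly null at every point, and hence weakly null. Thus $\hE$ is quasi-Polish.

\emph{Step 3. No stable family reaches $E'$.}

For $t\in\Delta$, let $\mathcal F_t$ consist of the sequences $(x^t_{si})_i$ with $s\in\mathcal T$, each indexed by a tail of $\N$. For any indices $l(i)>i$, the differences $x^t_{si}-x^t_{s\,i\,l(i)}$ are bounded, and they eventually vanish at each $t'\ne t$. At $t$ they equal $-e_{s\,i\,l(i)}$, which is weakly null by (O1). So $\mathcal F_t$ is self-correcting.

Fix $\psi\in E'$, $s\in\mathcal T$ and $\varepsilon>0$. Suppose that $\limsup_i\abs{\psi(x^t_{si})}>\varepsilon$ for $k$ distinct points $t$. Choosing one large index $i$ for each of them gives $k$ disjointly supported functions on which $\abs\psi>\varepsilon$. A signed sum of these shows that
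\[
k\varepsilon\le\norm\psi\sup_i\norm{x_{si}}<\infty.
\]
Hence, for all but countably many $t$, the functional $\psi$ tends to $0$ along every sequence of $\mathcal F_t$.

Given a stable family $\Phi$, Lemma \ref{lem:stable} therefore yields a point $t$ with $[\Phi]\subset\mathcal A(\mathcal F_t)$. The functional $f\mapsto\phi(f(t))$ equals $1$ on every $x^t_s$, so it does not belong to $\mathcal A(\mathcal F_t)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} A.~Avil\'es and J.~Rodr\'iguez. Convex combinations of weak*-convergent sequences and the Mackey topology. \emph{Mediterr. J. Math.}, 13, 2016.

\bibitem{Ba} N.~S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. \emph{USSR Comput. Math. Math. Phys.}, 11:244--249, 1971.

\bibitem{BDG} F.~E. Benth, N.~Detering, and L.~Galimberti. Neural networks in Fr\'echet spaces. \emph{Ann. Math. Artif. Intell.}, 91:75--103, 2023.

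\bibitem{Cy} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{Fr} Z.~Frol\'ik. Stone--Weierstrass theorems for $C(X)$ with the sequential topology. \emph{Proc. Amer. Math. Soc.}, 27:486--494, 1971.

\bibitem{Ga} L.~Galimberti. Neural networks in non-metric spaces. arXiv:2406.09310, 2024.

\bibitem{GF} J.~G\"odeke and P.~Fernsel. New universal operator approximation theorem for encoder-decoder architectures. arXiv:2503.24092, version of July 2026.

\bibitem{Gr} A.~Grothendieck. Sur les applications lin\'eaires faiblement compactes d'espaces du type $C(K)$. \emph{Canad. J. Math.}, 5:129--173, 1953.

\bibitem{HWW} P.~Harmand, D.~Werner, and W.~Werner. \emph{$M$-Ideals in Banach Spaces and Banach Algebras}. Lecture Notes in Math. 1547, Springer, 1993.

\bibitem{Ho} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.

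\bibitem{Ja} R.~C. James. A separable somewhat reflexive Banach space with nonseparable dual. \emph{Bull. Amer. Math. Soc.}, 80:738--743, 1974.

\bibitem{KP} N.~J. Kalton and A.~Pe{\l}czy\'nski. Kernels of surjections from $\mathcal L_1$-spaces with an application to Sidon sets. \emph{Math. Ann.}, 309:135--158, 1997.

\bibitem{LS} R.~Liu and J.~Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.

\bibitem{MN} P.~Meyer-Nieberg. \emph{Banach Lattices}. Springer, 1991.

\bibitem{Na} I.~Namioka. Separate continuity and joint continuity. \emph{Pacific J. Math.}, 51:515--531, 1974.

\bibitem{OR} E.~Odell and H.~P. Rosenthal. A double-dual characterization of separable Banach spaces containing $\ell^1$. \emph{Israel J. Math.}, 20:375--384, 1975.

\bibitem{Os} A.~V. Osipov. Selection principles in function spaces with the compact-open topology. arXiv:1805.04363, 2018.

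\bibitem{Ost} M.~I. Ostrovskii. Weak* sequential closures in Banach space theory and their applications. arXiv:math/0203139, 2002.

\bibitem{SSZ} C.~Schwab, A.~Stein, and J.~Zech. Deep operator network approximation rates for Lipschitz operators. arXiv:2307.09835, 2023.

\bibitem{Tr} S.~L. Troyanski. On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. \emph{Studia Math.}, 37:173--180, 1971.

\end{thebibliography}

\end{document}
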